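# Best Trimmed Approximations to Random Variables: A Short Proof

Claude

*Autonomous unpublished manuscript*

Let $X$ be an $R^n$-valued random variable, let $\alpha\in(0,1)$, and let $\Phi:R^+\to R^+$ be continuous and strictly increasing with $\Phi(0)=0$. Gordaliza proved that $X$ has an impartial trimmed $\Phi$-mean at level $\alpha$ and that the best trimmings are given by balls. We deduce both facts from one elementary identity. For convex $\Phi$, the same identity leads to uniqueness when $X$ is real valued with a bounded unimodal density having no flat piece at a positive level. The $L_\infty$ versions are also proved.

## 1. Introduction

Impartial trimming approximates a random variable by a constant after discarding at most a proportion $\alpha$ of its mass. The constant and the discarded part are optimized together.

Let $\mu$ be the law of an $R^n$-valued random variable $X$, and let $\alpha\in(0,1)$. Let $\Phi:R^+\to R^+$ be continuous and strictly increasing, with $\Phi(0)=0$. Write $T$ for the class of *trimming functions*, that is, Borel maps $\tau:R^n\to[0,1]$ with $\int\tau\,d\mu\ge1-\alpha$. The problem is to minimize

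$$D(\tau,m)=\frac{1}{\int\tau\,d\mu}\int\tau(x)\,\Phi(\|x-m\|)\,d\mu(x)\tag{1.1}$$

over $T\times R^n$. If $(\tau_0,m_0)$ is a minimizer, $m_0$ is an *impartial trimmed $\Phi$-mean* of $X$ at level $\alpha$. *Impartial trimmed Chebyshev centers* (CH-centers) are defined in the same way from

$$D_\infty(\tau,m)=\mu\text{-}\operatorname*{ess\,sup}_{\{x:\ \tau(x)>0\}}\|x-m\|.\tag{1.2}$$

The main result of Gordaliza [7, Theorems 4 and 5] is that, for every $\mu$, (1.1) has a minimizer, and that every minimizer $(\tau_0,m_0)$ has $\tau_0$ between the indicators of an open ball centered at $m_0$ and of the corresponding closed ball. His proof compares trimmings of equal mass, then compares different masses, and finally passes to the limit along a sequence of centers, radii, and trimming functions. (See [5] for the extension to $k$ centers, and [2] for Bregman divergences, where the two comparison lemmas reappear.)

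The shortest later arguments known to us concern $\Phi(t)=t^2$. Álvarez-Esteban *et al.* [1, Proposition 3.4] compare trimmings by stochastic ordering and prove existence separately. Chazal *et al.* [4] represent the trimmed cost by an integral of quantiles and show that its square root is Lipschitz. One may also appeal to weak compactness of the set of trimmed laws [3]. Each of these routes has two tasks: to find the best trimming at a fixed center, and to control the trimming as the center moves.

Here one identity does both. It expresses the best cost at $m$ as a maximum of continuous functions of $m$ in which no trimming appears. Existence follows because such a maximum is lower semicontinuous, and the balls are the case of equality. We need no reduction to mass exactly $1-\alpha$, no continuity estimate, and no limit of radii, trimmings, or measures.

The identity itself is not new. It is the computation behind the Neyman–Pearson lemma, and the resulting formula is the lower-tail form of the Rockafellar–Uryasev formula for conditional value-at-risk [10] (see [11, Lemma D.1] for a version with submeasures). Our contribution is its application to this problem, and we prove it in full.

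Section 3 contains the proof of the main result and of its $L_\infty$ version. Section 4, which is not needed for that proof, shows that the same formula also gives the uniqueness theorem [7, Theorem 14] for convex $\Phi$ and strictly unimodal densities on the line, with boundedness of the density in place of the smoothness assumptions. The additional idea there is Ibragimov's [8]: convolution with a log-concave kernel preserves unimodality. It is used for $M$-functionals by Fasano *et al.* [6] (see also Mizera [9]). We prove the strict form that we need.

## 2. Notation

The assumptions on $\alpha$ and $\Phi$ stated above remain in force, and $p=1-\alpha$. No moment condition is imposed, so $D$ may take the value $+\infty$. We write $u^\pm=\max(\pm u,0)$, $I_A$ for the indicator of $A$, and

$$B(m,t)=\{x:\|x-m\|<t\},\qquad \bar B(m,t)=\{x:\|x-m\|\le t\}.$$

Let $r(m)=\min\{t\ge0:\mu(\bar B(m,t))\ge p\}$, the radius called $r_\alpha(m)$ in [7]. Then

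$$\mu(B(m,r(m)))\le p\le\mu(\bar B(m,r(m))).\tag{2.1}$$

Let $\tau_m\in T$ equal $1$ on this open ball and $0$ outside the closed ball, with a constant value on the sphere chosen so that $\int\tau_m\,d\mu=p$.

Put $V(m)=\inf_{\tau\in T}D(\tau,m)$ and, for $t\ge0$,

$$L_t(m)=\Phi(t)-\frac1p\int\bigl(\Phi(t)-\Phi(\|x-m\|)\bigr)^+\,d\mu(x).\tag{2.2}$$

## 3. Existence and Characterization of Impartial Trimmed $\Phi$-Means

**Lemma 1.** *Let $m\in R^n$. Then*

(a) $V(m)=D(\tau_m,m)=L_{r(m)}(m)=\max_{t\ge0}L_t(m)$.

(b) *If $\tau\in T$ and $D(\tau,m)=V(m)$, then $I_{B(m,r(m))}\le\tau\le I_{\bar B(m,r(m))}$, $\mu$-a.e.*

*Proof.* Given $\tau\in T$ and $t\ge0$, set $w=\tau/\int\tau\,d\mu$ and $u(x)=\Phi(\|x-m\|)-\Phi(t)$. Since $\int w\,d\mu=1$ and $u^-$ is bounded,

$$D(\tau,m)-L_t(m)=\int w\,u^+\,d\mu+\int\Bigl(\frac1p-w\Bigr)u^-\,d\mu.\tag{3.1}$$

Both integrands are nonnegative, because $0\le w\le\tau/p\le1/p$. Moreover, $u^->0$ exactly on $B(m,t)$ and $u^+>0$ exactly off $\bar B(m,t)$. Hence $L_t(m)\le D(\tau,m)$, with equality if and only if, $\mu$-a.e.,

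$$w=1/p\ \text{ on }B(m,t)\qquad\text{and}\qquad w=0\ \text{ off }\bar B(m,t).\tag{3.2}$$

Condition (3.2) holds for $\tau=\tau_m$ and $t=r(m)$, which proves (a). If $D(\tau,m)=V(m)$, then by (a) it holds for $\tau$ and $t=r(m)$. As $w=1/p$ forces $\tau=1$ and $w=0$ forces $\tau=0$, this proves (b). ∎

**Theorem 2 (Existence and characterization).** *Let $X$ be any $R^n$-valued random variable, let $\alpha\in(0,1)$, and let $\Phi:R^+\to R^+$ be continuous and strictly increasing with $\Phi(0)=0$. Then (1.1) attains its minimum. Every minimizer $(\tau_0,m_0)$ satisfies*

$$I_{B(m_0,r(m_0))}\le\tau_0\le I_{\bar B(m_0,r(m_0))},\qquad\mu\text{-a.e.}\tag{3.3}$$

*Proof.* The integrand in (2.2) is continuous in $m$, is bounded by $\Phi(t)$, and vanishes when $\|x-m\|\ge t$. By dominated convergence, $L_t$ is continuous and $L_t(m)\to\Phi(t)$ as $\|m\|\to\infty$. Thus $V=\max_tL_t$ is lower semicontinuous, and

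$$\liminf_{\|m\|\to\infty}V(m)\ge\Phi(r(0)+1)>\Phi(r(0))\ge L_{r(0)}(0)=V(0).$$

So $\{V\le V(0)\}$ is compact, and $V$ attains its minimum at some point $m$. The pair $(\tau_m,m)$ minimizes (1.1). Any minimizer has $D(\tau_0,m_0)=V(m_0)$, so Lemma 1(b) gives (3.3). ∎

This completes the proof of the main result. For (1.2), the radius $r(m)$ takes the place of $V(m)$. Its Lipschitz property is standard (cf. [4]).

**Theorem 2′.** *For every $R^n$-valued $X$ and every $\alpha\in(0,1)$, (1.2) attains its minimum. The impartial trimmed CH-centers are the minimizers of $r(\cdot)$, and every minimizer $(\tau_0,m_0)$ of (1.2) satisfies $\tau_0\le I_{\bar B(m_0,r(m_0))}$, $\mu$-a.e.*

*Proof.* The inequality $D_\infty(\tau,m)\le t$ means that $\tau\le I_{\bar B(m,t)}$ a.e., and some $\tau\in T$ satisfies this exactly when $t\ge r(m)$. Hence $\min_\tau D_\infty(\tau,m)=r(m)$, and it only remains to show that $r(\cdot)$ attains its minimum. The inclusion $\bar B(m,t)\subset\bar B(m',t+\|m-m'\|)$ gives $|r(m)-r(m')|\le\|m-m'\|$. Also $r(m)\to\infty$ as $\|m\|\to\infty$, since $\mu(\bar B(m,t))\to0$ for each $t$. ∎

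**Corollary 3.** *If $\mu$ has a Lebesgue density, every minimizer $(\tau_0,m_0)$ of (1.1) or of (1.2) satisfies $\tau_0=I_{B(m_0,r(m_0))}$, $\mu$-a.e.*

*Proof.* Let $B=B(m_0,r(m_0))$. Spheres are $\mu$-null, so $\tau_0\le I_B$ a.e., while (2.1) gives $\mu(B)=p\le\int\tau_0\,d\mu$. ∎

*Remark 4.* The same proof gives existence for every nondecreasing lower semicontinuous $\Phi:R^+\to R^+$. Condition (3.2) still makes (3.1) vanish, so Lemma 1(a) holds, and each $L_t$ is lower semicontinuous by Fatou's lemma. Since $V\le\sup\Phi$, either $V$ is constant or $V(m_1)<\Phi(t)$ for some $m_1$ and $t$. In the second case $\{V\le V(m_1)\}$ is compact as before. We do not claim (3.3) in this generality.

## 4. Uniqueness for Real Valued Random Variables

Let $n=1$. We make the following assumption.

**(U)** $X$ has a bounded density $f$ which, for some $M$, is nondecreasing on $(-\infty,M)$ and nonincreasing on $(M,\infty)$, and which is not equal to a positive constant on any open interval.

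In the proof of [7, Theorem 14], unimodality means that the differentiable density has $f'>0$ to the left of the mode and $f'<0$ to the right. Such densities satisfy (U). Some strictness is necessary, as the uniform distribution shows.

**Theorem 5 (Uniqueness).** *Let $X$ be real valued and satisfy* (U)*, and let $\alpha\in(0,1)$. Then:*

(a) *If $\Phi$ is as in Theorem 2 and also convex, $X$ has exactly one impartial trimmed $\Phi$-mean at level $\alpha$.*

(b) *$X$ has exactly one impartial trimmed CH-center at level $\alpha$.*

*Proof.* Existence was proved in Section 3. In either case, suppose that $m_1<m_2$ are two solutions, and let $m$ be their midpoint. We may take $f$ right-continuous. Then $f(x)=\nu((-\infty,x])$ for a finite signed measure $\nu$, with $\nu\ge0$ on $(-\infty,M)$ and $\nu\le0$ on $(M,\infty)$.

*Step 1. Reduction to a fixed kernel.* Define

$$\begin{aligned}
r&=r(m), & K(x)&=(\Phi(r)-\Phi(|x|))^+ &&\text{in case (a)},\\
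r&=r(m_1)=r(m_2), & K(x)&=I_{(-r,r]}(x) &&\text{in case (b)},
\end{aligned}$$

and put $h(y)=\int K(x-y)f(x)\,dx$. Since $\mu$ has no atoms, equality holds throughout (2.1) and $r>0$. We claim that

$$h(m_i)\ge h(m)\quad\text{and}\quad h(m_i)>0,\qquad i=1,2.\tag{4.1}$$

In case (a), Lemma 1 gives

$$L_r(m_i)\le V(m_i)\le V(m)=L_r(m),$$

that is, $h(m_i)\ge h(m)$. Also $h(m)>0$, because $\mu(B(m,r))=p$. In case (b), $r\le r(y)$ for all $y$, so $h\le p$ everywhere, with equality at $m_1$ and $m_2$. This proves (4.1).

Now $h(y)>0$ exactly when $(y-r,y+r)$ meets the interval $\{f>0\}$. So $\{h>0\}$ is an interval, and it contains $[m_1,m_2]$.

*Step 2. Location of the mode.* By Fubini's theorem,

$$h(y)=\int_{-\infty}^y g(s)\,ds,\qquad\text{where}\quad g(s)=\int K(x-s)\,d\nu(x).$$

By (4.1) there are $a\in(m_1,m)$ and $b\in(m,m_2)$, both different from $M\pm r$, such that

$$g(a)\le0\le g(b).\tag{4.2}$$

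If $a+r<M$, then $\nu\ge0$ on $[a-r,a+r]$, and $g(a)\le0$ forces $f$ to be constant on $(a-r,a+r)$. By (U) the constant is $0$, contrary to $h(a)>0$. In the same way $b-r>M$ is impossible. Thus $M$ lies in $J=(b-r,a+r)$.

*Step 3. Case* (a). We use the classical monotone likelihood ratio argument. On $(-r,r)$ the kernel $K$ is positive, concave, and constant on no subinterval, so $\log K$ is strictly concave there. Hence $K(x-b)/K(x-a)$ is strictly increasing on $J$. Let $\lambda>0$ be its value at $M$, and set

$$\Delta(x)=K(x-b)-\lambda K(x-a).$$

On $J$, $\Delta(x)$ has exactly the sign of $x-M$. To the left of $J$ the first term vanishes, so $\Delta\le0$. To the right of $J$ the second vanishes, so $\Delta\ge0$.

Moreover $|\nu|(J\setminus\{M\})>0$. Otherwise (U) would make $f$ vanish on both sides of $M$ in $J$, and hence almost everywhere by monotonicity. Therefore

$$g(b)-\lambda g(a)=\int\Delta\,d\nu=-\int|\Delta|\,d|\nu|<0,$$

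which contradicts (4.2).

*Step 4. Case* (b). Here $g(s)=f(s+r)-f(s-r)$. Since $a-r<b-r<M<a+r<b+r$, (4.2) and monotonicity give

$$f(a+r)\le f(a-r)\le f(b-r)\le f(b+r)\le f(a+r).$$

These values are therefore equal, and $f$ is constant on $[a-r,b-r]$. By (U) the common value is $0$. So $f$ vanishes outside $(a-r,a+r)$ and $h(a)=1$, which contradicts $h\le p$. ∎
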